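# Self-correction Removes the Maximization Bias in Smoothed MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing over estimated values overestimates the optimal value of a Markov Decision Process (MDP), while the double estimator underestimates it. The self-correcting estimator of Zhu and Rigotti mixes the two through a parameter $\beta$, whose ideal value depends on the unknown problem. We determine this value, and show how far self-correction can go, for an arbitrary finite discounted MDP whose mean rewards have been perturbed once by small Gaussian noise. Biases are averaged over this perturbation.

With $n$ samples per state-action pair, the overestimation, the underestimation and the regret of the learned policy coincide up to $O(n^{-2})$. Hence $\beta=2$ cancels the leading bias in every such MDP. A fixed combination of the learner's successive estimates does much better: it reduces the bias to $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ samples per pair. When the process is spread over enough states, the same holds for the estimation error, although every algorithm needs $\Omega(1/\varepsilon)$ samples per pair to find an $\varepsilon$-optimal policy. The bias bounds make no assumption on the transitions and depend on the number of states only through its logarithm. They follow from a new bound on all derivatives of the expected optimal value with respect to the model.

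## 1 Introduction

Q-learning (Watkins 1989) and its relatives estimate an optimal value by maximizing over noisy estimates. The maximum favors positive errors, which produces the *maximization bias* (Thrun and Schwartz 1993). Double Q-learning (van Hasselt 2010) selects with one estimate and evaluates with another, and it errs in the opposite direction. Both biases matter most in large problems, because sampling errors at different states average out and biases do not.

Zhu and Rigotti (2021) proposed correcting an estimate by a multiple $\beta$ of its difference from a correlated estimate, such as an earlier iterate. They showed that some $\beta$ removes the bias, and they left open how to choose it. Two questions arise. Can the correction be chosen without knowing the problem? And how much of the bias can a learner remove using only its own past estimates?

In the worst case, near-ties between actions make the answers discouraging. We therefore use smoothed analysis (Spielman and Teng 2004). An adversary chooses the MDP, and each mean reward is then shifted, once and for all, by an independent Gaussian of standard deviation $\sigma$. The learner faces an ordinary MDP with the usual hard maximum, and knows neither the shifts nor $\sigma$.

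Our main result is that self-correction then removes the bias to all orders in $1/n$, in MDPs of any size and with any transitions. The table lists the samples needed per state-action pair. It omits factors polynomial in the horizon, the number of actions, $1/\sigma$ and the *logarithm* of the number of states.

| Method | Goal | Samples per pair |
|---|---|---|
| Best algorithm | regret at most $\varepsilon$ | $\Theta(1/\varepsilon)$ |
| Single or double estimator | maximization bias at most $\varepsilon$ | $\Theta(1/\varepsilon)$ |
| Self-correcting estimator, $\beta=2$ | maximization bias at most $\varepsilon$ | $O(1/\sqrt\varepsilon)$ |
| Algorithm 1 | total bias at most $\varepsilon$ | $O(\log^8(1/\varepsilon))$ |
| Any estimator | total bias at most $\varepsilon$ | $\Omega\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ |

The difficulty lies in the number of states. Gaussian perturbation makes the expected value smooth, but the generic bounds lose a factor $\sqrt{|S|}$ per derivative. They give nothing when there are many states and few samples at each. We remove this loss with an exact formula for how the law of the optimal policy responds to a change in the model.

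**Related work.** The weighted estimator (D'Eramo, Nuara, and Restelli 2016), Weighted Double Q-learning (Zhang, Pan, and Kochenderfer 2017) and Maxmin Q-learning (Lan et al. 2020) also trade overestimation against underestimation. Exactly unbiased estimators do not exist in general (Blumenthal and Cohen 1968). Without perturbation, averaging over many two-action states improves the error $n^{-1/2}$ only by logarithmic factors, as follows for Gaussian noise from Cai and Low (2011).

The worst-case sample complexity of policy learning is proportional to $\varepsilon^{-2}$ (Azar, Munos, and Kappen 2013; Zurek and Chen 2026). Margin assumptions give regret of order $1/n$ (Hu, Kallus, and Uehara 2021). Recent methods for inference on optimal values rest on first-order expansions (Whitehouse et al. 2025; Chen, Chen, and Gao 2025; Lu et al. 2026). Kong, Valiant, and Brunskill (2020) separate value estimation from policy learning in linear bandits with Gaussian contexts. Smoothed analyses of MDPs and games have concerned running time (Christ and Yannakakis 2023; Loff and Skomra 2024). We know of no earlier higher-order bias bound that holds for arbitrary transitions without a polynomial dependence on $|S|$.

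Several of our ingredients are classical. In smooth parametric problems, the first-order equality of optimism and excess loss underlies the criterion of Akaike (1974). Combining estimates from different sample sizes is the generalized jackknife (Schucany, Gray, and Owen 1971; Jiao and Han 2020). Bentkus (1990) proved derivative bounds logarithmic in the dimension for smoothed maxima of coordinates, and Berthet et al. (2020) studied the smoothness of perturbed linear programs. The new step is Theorem 3, which makes such tools applicable to a whole MDP.

**Paper organization.** Section 2 sets up the model. Section 3 compares the single, double and self-correcting estimators. Section 4 removes the bias to all orders. Section 5 states the smoothness theorem behind both results. Section 6 gives examples and lower bounds, and Section 7 concludes. The proofs are in the Appendices.

## 2 Markov Decision Problems with smoothed rewards

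Let $S$ and $A$ be finite sets of states and actions, with $|A|\ge2$. Fix a discount factor $\gamma\in[0,1)$ and an initial distribution $\nu$, and put $H=1/(1-\gamma)$. A *model* $M=(r,P)$ consists of mean rewards $r(s,a)\in[0,1]$ and transition distributions $P_{s,a}$. Models form a convex set $\mathcal M$.

Fix $\sigma\in(0,1]$, and let $Z(s,a)$ be independent standard Gaussians. For a deterministic policy $\pi$, a superscript $\pi$ selects the rows $(s,\pi(s))$. The value of $\pi$ in the perturbed model is
$$V^\pi_M=(I-\gamma P^\pi)^{-1}(r+\sigma Z)^\pi,\qquad J(\pi;M)=\nu V^\pi_M .$$
The policy $\pi_M$ that is optimal from every state is almost surely unique (Appendix A). Write $V^*_M$ for its value function. Our target is $J^*=J(\pi_M;M)$.

A *sweep* returns, for each pair $(s,a)$, a next state $s'\sim P_{s,a}$ and a reward $R+\sigma Z(s,a)$, where $R\in[0,1]$ has mean $r(s,a)$. The law of $(R,s')$ is otherwise arbitrary. These draws are independent across pairs and sweeps, and independent of $Z$.

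Averaging $R$ and the indicator of $s'$ over $n$ sweeps gives an empirical model $\hat M_n$. It is the average of $n$ independent random models with mean $M$. The learner can compute $\pi_{\hat M_n}$ and $J(\pi;\hat M_n)$, because only the observed sums $R+\sigma Z$ enter them. The optimal solution of this model is the limit of Q-learning when the data are replayed to convergence.

Expectations are over both $Z$ and the samples. In the statements and proofs below, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We put
$$L=\log(2|S||A|),\qquad K=C_0|A|H^4L/\sigma ,$$
where $C_0$ is a sufficiently large absolute constant.

## 3 Maximum expected value estimation over policies

Let $\hat M$ and $\hat M'$ be independent empirical models with $n$ sweeps each, and let $\hat\pi=\pi_{\hat M}$.

**The single estimator.** The same data select and evaluate the policy: $J^{\rm S}=J(\hat\pi;\hat M)$.

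**The double estimator.** Independent data evaluate the selected policy: $J^{\rm D}=J(\hat\pi;\hat M')$.

**The self-correcting estimator.** With policies in the role of actions, the estimator in Section 3 of Zhu and Rigotti (2021) is
$$J^\beta=\tfrac1\beta J^{\rm S}+\big(1-\tfrac1\beta\big)J^{\rm D},\qquad \beta\ge1 .$$

When states can be revisited, even the empirical value of a fixed policy is biased (Mannor et al. 2007). To isolate the effect of maximization, we measure the maximization bias against the oracle estimator $J^{\rm O}=J(\pi_M;\hat M)$, which is told the optimal policy. The oracle is unbiased if the transitions are deterministic, or if only absorbing states can be revisited.

**Theorem 1.** *For every model and sampling law there is a number $b\in[0,32K^3]$ such that, for all $n\ge2$, each of*
$$\mathrm E[J^{\rm S}-J^{\rm O}],\qquad \mathrm E[J^{\rm O}-J^{\rm D}],\qquad \mathrm E[J^*-J(\hat\pi;M)]$$
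*equals $b/n+O(K^5/n^2)$. Consequently,*
$$\mathrm E[J^\beta-J^{\rm O}]=\Big(\frac2\beta-1\Big)\frac bn+O\Big(\frac{K^5}{n^2}\Big).$$

The proof is in Appendix B.

The coefficient $b$ depends on the whole MDP, but the parameter that cancels it is always $\beta=2$. No other fixed value does so when $b>0$. The theorem also shows that the observable quantity $(J^{\rm S}-J^{\rm D})/2$ estimates the expected regret of the learned policy with bias $O(K^5/n^2)$.

## 4 Self-correction from successive estimates

We now use a single stream of data. Let $J_m=J(\pi_{\hat M_m};\hat M_m)$ be the single estimator after $m$ sweeps. Instead of correcting by the latest increment alone, we use a range of past increments:
$$J^{\rm SC}=J_n-\sum_{m=n_0+1}^n\beta_m\,(J_m-J_{m-1}).\tag{1}$$

> **Algorithm 1: Self-correcting value estimation.**
>
> **Parameters:** an order $k\ge1$ and a number of sweeps $n\ge512k^4$. Put $n_0=\lceil n/(32k^2)\rceil$.
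>
> (1) Choose $c_{n_0},\dots,c_n$ to minimize $\sum_m|c_m|$, subject to $\sum_mc_m=1$ and $\sum_mc_mm^{-j}=0$ for $1\le j\le2k$.
>
> (2) After each sweep $m\ge n_0$, solve the empirical MDP and record $J_m$.
>
> (3) Return $J^{\rm SC}=\sum_mc_mJ_m$. This is Eqn. (1) with $\beta_m=\sum_{j<m}c_j$.

The coefficients depend only on $n$ and $k$.

To describe the fluctuations, let $d_m=(1-\gamma)\nu(I-\gamma\hat P_m^{\pi})^{-1}$, with $\pi=\pi_{\hat M_m}$. This is the discounted state distribution of the empirical optimal policy in the empirical model. Define $d_\infty$ in the same way for $M$, and put
$$\omega=\max_{m\in\{n_0,\dots,n,\infty\}}\big(\mathrm E\|d_m\|_2^4\big)^{1/2}.$$
Thus $1/\omega$ is an effective number of visited states.

**Theorem 2.** *The coefficients of Algorithm 1 exist and satisfy $\sum_m|c_m|\le2$. For every model and sampling law,*
$$\big|\mathrm E[J^{\rm SC}-J^*]\big|\le 32K\Big(\frac{2^{11}K^2k^8}{n}\Big)^k .\tag{2}$$
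*Moreover, let $\varepsilon\in(0,1)$, $k=\lceil\log_4(32K/\varepsilon)\rceil$ and $n\ge2^{13}K^2k^8$. Then the bias is at most $\varepsilon$, and*
$$\big(\mathrm E[(J^{\rm SC}-J^*)^2]\big)^{1/2}\le\varepsilon+CH^2\sqrt{L\omega}.\tag{3}$$

The proof is in Appendix B.

**Remarks.** The comparison is now with $J^*$, so the evaluation bias is removed along with the maximization bias. Eqn. (3) concerns the optimal value of the MDP that was actually drawn, so it does not rely on cancellation between different draws of $Z$. The correction also costs little when $\omega$ is large. By the triangle inequality, its root mean square error is at most twice the largest such error among $J_{n_0},\dots,J_n$.

## 5 Smoothness of the optimal value

Both theorems follow from a property of the function
$$\Psi(M,M')=\mathrm E\,J(\pi_M;M'),$$
which selects a policy in one model and evaluates it in another, with the same perturbation $Z$.

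Call a direction in $\mathcal M\times\mathcal M$ a *unit direction* if, in each component $(\dot r,\dot P)$, we have $\|\dot r\|_\infty\le1$ and every row of $\dot P$ has sum zero and $\ell_1$ norm at most $2$. Any difference of two points of $\mathcal M\times\mathcal M$ is a unit direction.

**Theorem 3.** *The function $\Psi$ is infinitely differentiable. For every $k\ge1$, each of its $k$-th derivatives along unit directions has absolute value at most*
$$B_k=K^{k+1}k^{3k}.$$

Convexity and Lipschitz continuity in the rewards would not suffice. For example, after Gaussian smoothing, $x\mapsto\max\{0,|S|^{-1}\sum_sx_s\}$ has second derivative of order $\sqrt{|S|}/\sigma$ at the origin along the all-ones vector. The proof uses the fact that every decision in an MDP carries a perturbation of its own.

To express this, let $M_t=(r_t,P_t)=M+t(\dot r,\dot P)$. For $v\in\mathbb R^S$, define
$$
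\begin{aligned}
y_{s,a}&=v(s)-r_t(s,a)-\gamma (P_t)_{s,a}v, & u_{s,a}&=\dot r(s,a)+\gamma\dot P_{s,a}v,\\
w^\pi&=(I-\gamma P_t^\pi)^{-1}u^\pi, & g^\pi_{s,a}&=w^\pi(s)-u_{s,a}-\gamma(P_t)_{s,a}w^\pi .
\end{aligned}
$$
Along $v=V^\pi_{M_t}$, the derivative of $v$ is $w^\pi$, and the derivative of $y_{s,a}$ is $g^\pi_{s,a}$. Note that $g^\pi_{s,\pi(s)}=0$.

Let $\phi$ and $\Phi$ be the density and distribution function of $\mathcal N(0,\sigma^2)$, and put $\lambda=\phi/\Phi$. Let $\pi^{s,a}$ denote $\pi$ with its action at $s$ replaced by $a$.

**Lemma 1 (switching formula).** *Suppose that $M_t\in\mathcal M$ on an open interval. Let $\Theta(t,\pi,v)$ be smooth in $(t,v)$. Assume that it and all its derivatives grow at most polynomially in $v$, locally uniformly in $t$. Then*
$$\frac{d}{dt}\mathrm E\,\Theta(t,\pi_{M_t},V^*_{M_t})=\mathrm E\,(\mathcal L\Theta)(t,\pi_{M_t},V^*_{M_t}),$$
*where*
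$$\mathcal L\Theta=\partial_t\Theta+w^\pi\!\cdot\nabla_v\Theta+\frac12\sum_{s,a}\lambda(y_{s,a})\,g^\pi_{s,a}\big[\Theta(t,\pi,v)-\Theta(t,\pi^{s,a},v)\big].\tag{4}$$

The sum in Eqn. (4) runs over all states, but it involves only the effects of switching one action. A path of length $\ell$ consults the policy at no more than $\ell$ states, and this keeps the total effect bounded. Appendix A proves the lemma and shows that such a bound survives repeated application of $\mathcal L$.

## 6 Examples and lower bounds

**Grid-world tasks.** Let $S\subset\mathbb Z^2$, let $\nu$ be uniform, and suppose that each transition stays in place or moves to a neighbor. In the true model and in every empirical model, the probability of being at a given state at time $t$ is at most $(2t+1)^2/|S|$. Hence $\omega\le CH^2/|S|$, and the error in Eqn. (3) is at most
$$\varepsilon+CH^3\sqrt{L/|S|}.$$

**A maximization bias example.** Take any number of states, a uniform $\nu$, and two actions that leave the state unchanged. Before perturbation, the first action pays a Bernoulli reward with mean $\frac12+x_s$, and the second pays $\frac12$. Here $\omega=1/|S|$, the oracle is unbiased, and
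$$\mathrm E J^*=\frac H2+\frac H{|S|}\sum_sG(x_s),\qquad G(x)=\mathrm E\max\{0,\,x+\mathcal N(0,2\sigma^2)\}.\tag{5}$$
When all $x_s=0$, we get $b=HG''(0)/8=H/(16\sqrt\pi\sigma)$. The single and double estimators therefore have bias of order $1/n$, however many states there are.

The same example shows why some perturbation is needed. If $\sigma=0$ and all $x_s=0$, the double estimator is unbiased and the single estimator has bias of order $n^{-1/2}$. No finite $\beta$ cancels it.

**Theorem 4.** *Consider this family with $n$ sweeps and any number of states.*

*(a) If $n\ge\sigma^{-2}$, every algorithm that outputs a stationary policy has expected regret at least $cH/(\sigma n)$ on some member.*

*(b) Every integrable estimator $\hat J$ has $|\mathrm E[\hat J-J^*]|\ge H\sigma(2n)^{-Cn}$ on some member.*

The proof is in Appendix C.

For fixed $H$ and $\sigma$, take $|S|=\lceil\varepsilon^{-3}\rceil$. By Theorem 2, the optimal value can be estimated within $O(\varepsilon)$ from $\mathrm{polylog}(1/\varepsilon)$ samples per pair. By part (a), attaining that value within $\varepsilon$ takes $\Omega(1/\varepsilon)$ samples per pair. Part (b) shows that the dependence of the bias guarantee on $\varepsilon$ is right up to the power of the logarithm.

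## 7 Conclusion and Discussion

In a smoothed MDP, the correction for the maximization bias can be chosen without knowing the problem. Equal weights on the single and double estimators cancel its leading term. A fixed combination of past estimates cancels the bias to any order, with only a polylogarithmic dependence on the number of states.

The results have three limitations. First, biases are averaged over the perturbation, and Eqn. (3) gives a small error for the realized MDP only when $\omega$ is small. Second, we have not optimized the powers of $H$ or of the logarithms. Third, our estimators solve the empirical MDP. We make no claim about the best $\beta$ in the incremental algorithm of Zhu and Rigotti or in its deep version. A switching formula for those iterations would be a natural next step.

## References

- Akaike, H. 1974. A new look at the statistical model identification. *IEEE Trans. Automatic Control*.
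- Azar, M. G.; Munos, R.; Kappen, H. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bentkus, V. 1990. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. *Lithuanian Math. J.*
- Berthet, Q.; et al. 2020. Learning with differentiable perturbed optimizers. *NeurIPS*.
- Blumenthal, S.; Cohen, A. 1968. Estimation of the larger of two normal means. *JASA*.
- Cai, T. T.; Low, M. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Chen, X.; Chen, Z.; Gao, W. Y. 2025. Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.
- Christ, M.; Yannakakis, M. 2023. The smoothed complexity of policy iteration for Markov decision processes. *STOC*.
- D'Eramo, C.; Nuara, A.; Restelli, M. 2016. Estimating the maximum expected value through Gaussian approximation. *ICML*.
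- Filmus, Y.; Hatami, H.; Keller, N.; Lifshitz, N. 2016. On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*
- Hu, Y.; Kallus, N.; Uehara, M. 2021. Fast rates for the regret of offline reinforcement learning. *COLT*.
- Jiao, J.; Han, Y. 2020. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*.
- Kong, W.; Valiant, G.; Brunskill, E. 2020. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Lan, Q.; Pan, Y.; Fyshe, A.; White, M. 2020. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*.
- Loff, B.; Skomra, M. 2024. Smoothed analysis of deterministic discounted and mean-payoff games. *ICALP*.
- Lu, N.; Lee, E.; Ao, R.; Simchi-Levi, D.; Lu, J. 2026. Optimal value inference for reinforcement learning. arXiv:2609.09981.
- Mannor, S.; Simester, D.; Sun, P.; Tsitsiklis, J. 2007. Bias and variance approximation in value function estimates. *Management Science*.
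- Schucany, W.; Gray, H.; Owen, D. 1971. On bias reduction in estimation. *JASA*.
- Spielman, D.; Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM*.
- Thrun, S.; Schwartz, A. 1993. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.
- van Hasselt, H. 2010. Double Q-learning. *NeurIPS*.
- Watkins, C. 1989. *Learning from Delayed Rewards*. PhD thesis, Cambridge.
- Whitehouse, J.; Chen, Q.; Austern, M.; Syrgkanis, V. 2025. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
- Zhang, Z.; Pan, Z.; Kochenderfer, M. 2017. Weighted double Q-learning. *IJCAI*.
- Zhu, R.; Rigotti, M. 2021. Self-correcting Q-learning. *AAAI*. arXiv:2012.01100.
- Zurek, M.; Chen, Y. 2026. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

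## Appendix A

**Proof of Lemma 1.** The vector $V^\pi=V^\pi_{M_t}$ depends on $Z$ only through $Z^\pi$, and is determined by $\sigma Z^\pi=y^\pi(t,V^\pi)$. By the Bellman equations, $\pi$ is optimal exactly when
$$\sigma Z(s,a)\le y_{s,a}(t,V^\pi)\quad\text{for all }s\text{ and }a\ne\pi(s).$$
The coordinates on the left are independent of $Z^\pi$. Equality therefore has probability zero, the optimal policy is almost surely unique, and
$$\mathrm E\,\Theta(t,\pi_{M_t},V^*_{M_t})=\sum_\pi\mathrm E\Big[\Theta(t,\pi,V^\pi)\prod_{s}\prod_{a\ne\pi(s)}\Phi\big(y_{s,a}(t,V^\pi)\big)\Big].\tag{6}$$
Polynomial growth allows differentiation under the expectation. The derivative is the expectation, at $(\pi_{M_t},V^*_{M_t})$, of
$$\partial_t\Theta+w^\pi\!\cdot\nabla_v\Theta+\Theta\sum_{s,a}\lambda(y_{s,a})g^\pi_{s,a}.\tag{7}$$

It remains to rewrite the last term. Put $\Delta(\pi)=\det(I-\gamma P_t^\pi)>0$. Changing variables from $\sigma Z^\pi$ to $V^\pi$ in Eqn. (6) shows that $(\pi_{M_t},V^*_{M_t})$ has density
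$$p(\pi,v)=\Delta(\pi)\prod_{s,a}\Phi(y_{s,a})\prod_s\lambda(y_{s,\pi(s)}).$$
Fix $v$, $\pi$, $s$ and $a\ne a_0=\pi(s)$, and let $\pi'=\pi^{s,a}$. The formula for $p$ gives
$$p(\pi,v)\lambda(y_{s,a})/\Delta(\pi)=p(\pi',v)\lambda(y_{s,a_0})/\Delta(\pi').$$

Let $e_s$ be the coordinate row vector of $s$. By the Schur complement formula,
$$\det\begin{pmatrix}I-\gamma P_t^\pi&u^\pi\\ e_s-\gamma(P_t)_{s,a}&u_{s,a}\end{pmatrix}=-\Delta(\pi)g^\pi_{s,a}.$$
Exchanging row $s$ with the last row gives the corresponding matrix for $(\pi',s,a_0)$. Hence $\Delta(\pi)g^\pi_{s,a}=-\Delta(\pi')g^{\pi'}_{s,a_0}$. Multiplying the two identities yields
$$p(\pi,v)\lambda(y_{s,a})g^\pi_{s,a}=-p(\pi',v)\lambda(y_{s,a_0})g^{\pi'}_{s,a_0}.$$
In the expectation of Eqn. (7), pair the term $(\pi,s,a)$ with $(\pi',s,a_0)$. This replaces $\Theta(t,\pi,v)$ by $\frac12[\Theta(t,\pi,v)-\Theta(t,\pi',v)]$, which gives Eqn. (4). ∎

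Say that a function of $\pi$ has *degree at most $\ell$* if it is a linear combination of products of at most $\ell$ indicators $\mathbf 1\{\pi(s)=a\}$. We use Markov's polynomial inequality: a real polynomial $q$ of degree at most $\ell$ on an interval of length $T$ satisfies $\sup|q'|\le(2\ell^2/T)\sup|q|$. Part (b) below adapts an argument of Filmus et al. (2016).

**Lemma 2.**

*(a) The function $\lambda$ is holomorphic on the strip $|\operatorname{Im}z|\le\sigma$. If also $\operatorname{Re}z\ge-\sigma N$ with $N\ge1$, then $|\lambda(z)|\le4N/\sigma$.*

*(b) If a complex function $f$ has degree at most $\ell$, then for every $\pi$,*
$$\sum_{s,a}|f(\pi)-f(\pi^{s,a})|\le8|A|\ell^2\max|f|.$$

**Proof.** (a) By scaling, take $\sigma=1$. For a standard Gaussian $\zeta$,
$$|\phi(x+i\eta)|=\phi(x)e^{\eta^2/2},\qquad \Phi(x+i\eta)=\Phi(x)e^{\eta^2/2}\,\mathrm E[e^{-i\eta\zeta}\mid\zeta\le x].$$
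The conditional variance of $\zeta$ is at most one. Centering $\zeta$ and using $\cos z\ge1-z^2/2$ shows that the conditional expectation has modulus at least $1/2$ for $|\eta|\le1$. Hence $|\lambda(x+i\eta)|\le2\lambda(x)$. On the real line $\lambda$ is decreasing, and the Mills ratio bound gives $\lambda(-N)\le N+1\le2N$.

(b) Suppose first that $f$ is real. Fix an action $a$ and a set $U\subset S$. Switch each state of $U$ to $a$, independently with probability $x$. The expected value of $f$ is a polynomial in $x$ of degree at most $\ell$, bounded by $\max|f|$ on $[0,1]$. Its derivative at zero is $\sum_{s\in U}[f(\pi^{s,a})-f(\pi)]$, so this sum has modulus at most $2\ell^2\max|f|$. Apply this to the states with positive differences and to those with negative differences. Then sum over $a$, and over real and imaginary parts. ∎

**Proof of Theorem 3.** Eqn. (6), applied to the function $\Theta_0$ below, gives a formula for $\Psi$ that is smooth on a neighborhood of $\mathcal M\times\mathcal M$. By continuity, it suffices to bound derivatives at relative interior points. By polarization, at the cost of a factor $k^k/k!\le e^k$, it suffices to differentiate $k$ times along one unit direction.

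Let $(M_t,M'_t)$ be such a line. Since $\sigma Z^\pi=y^\pi$ at $v=V^\pi_{M_t}$, we have $\Psi(M_t,M'_t)=\mathrm E\,\Theta_0(t,\pi_{M_t},V^*_{M_t})$, where
$$\Theta_0(t,\pi,v)=\nu\big(I-\gamma(P'_t)^\pi\big)^{-1}(r'_t+y)^\pi .$$
By Lemma 2(a) and Cauchy's estimate, all derivatives of $\lambda$ grow at most linearly on the real line. Lemma 1 can therefore be iterated:
$$\frac{d^k}{dt^k}\Psi(M_t,M'_t)\Big|_{t=0}=\mathrm E\,(\mathcal L^k\Theta_0)(0,\pi_M,V^*_M).\tag{8}$$
We bound the integrand for each $Z$, using shrinking complex domains as in the Cauchy–Kovalevskaya theorem.

*Step 1: the domains.* Fix $Z$, and put $N=1+\|Z\|_\infty$ and $v_0=V^*_M$. Then $\|v_0\|_\infty\le HN$, and $y_{s,a}(0,v_0)\ge\sigma Z(s,a)\ge-\sigma(N-1)$ for all $s,a$. For $0<\theta\le1$, let
$$\Omega_\theta=\Big\{(t,v)\in\mathbb C\times\mathbb C^S:\ |t|<\frac{\theta\sigma}{8HN},\ \ \|v-v_0\|_\infty<\frac{\theta\sigma}4\Big\}.$$
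On $\Omega_1$ we have $\|u\|_\infty\le1+2\|v\|_\infty\le4HN$. Since $y(t,v)=y(0,v)-tu$, each $y_{s,a}$ lies within $\sigma$ of $y_{s,a}(0,v_0)$. Lemma 2(a) gives $|\lambda(y_{s,a})|\le4N/\sigma$. Also, each row of $\gamma P_t$ and $\gamma P'_t$ has $\ell_1$ norm at most
$$\Big(1-\frac1H\Big)\Big(1+\frac1{4H}\Big)\le e^{-3/(4H)}.$$

*Step 2: the norms.* Define
$$\|\Theta\|_\theta=\inf\sum_{\ell\ge0}e^{\theta\ell/(4H)}\sup_{\pi,\ (t,v)\in\Omega_\theta}|\Theta^{(\ell)}(t,\pi,v)|.$$
The infimum is over decompositions $\Theta=\sum_\ell\Theta^{(\ell)}$ in which $\Theta^{(\ell)}$ is holomorphic on $\Omega_\theta$ and has degree at most $\ell$ in $\pi$. For vector-valued functions, the supremum also runs over coordinates.

In the series $w^\pi=\sum_\ell(\gamma P_t^\pi)^\ell u^\pi$, term $\ell$ has degree at most $\ell+1$ and modulus at most $4HNe^{-3\ell/(4H)}$. Summing a geometric series bounds $\|w\|_1$, and hence $\|g\|_1$. The same expansion applies to $\Theta_0$, since $\|r'_t+y\|_\infty\le CHN$. We obtain
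$$\|w\|_1+\|\Theta_0\|_1\le CH^2N,\qquad \big\|\big(\lambda(y_{s,a})g_{s,a}\big)_{s,a}\big\|_1\le CH^2N^2/\sigma .\tag{9}$$

*Step 3: one application of $\mathcal L$.* Let $0<\delta<\theta\le1$. We bound the three terms of Eqn. (4) in the norm $\|\cdot\|_{\theta-\delta}$. Differentiation in $t$ or $v$ does not increase the degree, and degrees add under multiplication.

Cauchy's estimate in $t$ bounds the first term by $8HN(\sigma\delta)^{-1}\|\Theta\|_\theta$.

For the second term, take components $w^{(j)}$ and $\Theta^{(\ell)}$. At a point of $\Omega_{\theta-\delta}$, apply Cauchy's estimate in $v$ along the value of $w^{(j)}$ at that point. This gives
$$|w^{(j)}\!\cdot\nabla_v\Theta^{(\ell)}|\le\frac4{\sigma\delta}\,\sup\|w^{(j)}\|_\infty\,\sup|\Theta^{(\ell)}|.$$
Summing with the weights bounds the second term by $4(\sigma\delta)^{-1}\|w\|_1\|\Theta\|_\theta$.

For the third term, take a component $f^{(j)}$ of the family $\lambda(y)g$. The function
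$$\sum_{s,a}f^{(j)}_{s,a}(\pi)\big[\Theta^{(\ell)}(\pi)-\Theta^{(\ell)}(\pi^{s,a})\big]$$
has degree at most $j+\ell$. By Lemma 2(b), its modulus is at most $8|A|\ell^2\sup\|f^{(j)}\|_\infty\sup|\Theta^{(\ell)}|$. Lowering $\theta$ to $\theta-\delta$ absorbs the factor $\ell^2$, because $\ell^2e^{-\delta\ell/(4H)}\le C(H/\delta)^2$.

Combining the three bounds with Eqn. (9) gives
$$\|\mathcal L\Theta\|_{\theta-\delta}\le\frac{C|A|H^4N^2}{\sigma\delta^2}\,\|\Theta\|_\theta .$$

*Step 4: iteration.* Apply this $k$ times with $\delta=1/(2k)$, starting from $\theta=1$. Since $(0,v_0)\in\Omega_{1/2}$,
$$|(\mathcal L^k\Theta_0)(0,\pi_M,V^*_M)|\le CH^2N\big(C|A|H^4N^2k^2/\sigma\big)^k .$$
The Gaussian tail bound and a union bound give $\mathrm EN^{2k+1}\le(CLk)^{k+1/2}$. Substitute into Eqn. (8) and include the polarization factor. The result is at most $K^{k+1}k^{3k}$ when $C_0$ is large enough. ∎

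## Appendix B

An empirical transition row need not be close to the true row in $\ell_1$. We therefore expand one sweep at a time, so that only boundedness is needed.

**Lemma 3.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathcal M\times\mathcal M$ with mean $x$. Put $\xi_i=X_i-x$, and let $\bar X_n$ be the average of the first $n$ terms. For each $k\ge1$ there is a polynomial $q$ of degree at most $2k$, with $q(0)=\Psi(x)$, such that*
$$|\mathrm E\Psi(\bar X_n)-q(1/n)|\le16B_{2k}n^{-k}\qquad\text{for all }n\ge k.$$
*For $k=2$, one can take $q(h)=\Psi(x)+\frac h2\mathrm E\,\nabla^2\Psi(x)[\xi_1,\xi_1]$.*

**Proof.** Let $h=1/n$ and $\psi_i=\mathrm E\Psi(x+h\xi_1+\dots+h\xi_i)$ for $0\le i\le n$. All evaluation points below are convex combinations of $x$ and the $X_i$. Since $\mathrm E\xi_1=0$, any smooth $F$ satisfies
$$\mathrm EF(z+h\xi_1)-F(z)=h^2\,\mathrm E\int_0^1(1-\tau)\nabla^2F(z+h\tau\xi_1)[\xi_1,\xi_1]\,d\tau .$$
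Iterating shows that every $j$-th forward difference of $(\psi_i)$ has modulus at most $B_{2j}h^{2j}$. The difference at $i=0$ equals $h^{2j}G_j(h)$, where
$$G_j(h)=\mathrm E\int_{[0,1]^j}\prod_{l=1}^j(1-\tau_l)\ \nabla^{2j}\Psi\Big(x+h\sum_{l=1}^j\tau_l\xi_l\Big)[\xi_1,\xi_1,\dots,\xi_j,\xi_j]\,d\tau .$$
Newton's forward difference formula now gives
$$\psi_n=\Psi(x)+\sum_{j=1}^{k-1}\frac{\prod_{i<j}(1-ih)}{j!}\,h^jG_j(h)+\mathrm{Rem},\qquad |\mathrm{Rem}|\le\binom nkB_{2k}h^{2k}\le\frac{B_{2k}h^k}{k!}.$$

The function $G_j$ does not depend on $n$. On $[0,1/j]$, its $i$-th derivative is bounded by $j^iB_{2j+i}$. Replace it by its Taylor polynomial of degree $k-j-1$ at zero. Since $j^{k-j}/(k-j)!\le e^j$, term $j$ changes by at most $e^jB_{2k}h^k/j!$. The resulting polynomial $q$ has the stated form, and the total error is at most $e^eB_{2k}h^k\le16B_{2k}h^k$. ∎

**Proof of Theorem 1.** Let $M_i$ and $M'_i$ be the one-sweep models of the two samples. Put $\xi=M_1-M$ and
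$$q_{ij}=\tfrac12\mathrm E\,\partial_i\partial_j\Psi(M,M)[\xi,\xi],\qquad i,j\in\{1,2\},$$
where $\partial_i$ differentiates in argument $i$. Apply Lemma 3 with $k=2$ to the pairs $(M_i,M_i)$, $(M_i,M'_i)$, $(M,M_i)$ and $(M_i,M)$. Up to errors $O(K^5/n^2)$, we obtain
$$
\begin{aligned}
\mathrm E[J^{\rm S}-J^*]&=(q_{11}+2q_{12}+q_{22})/n, & \mathrm E[J^{\rm O}-J^*]&=q_{22}/n,\\
\mathrm E[J^{\rm D}-J^*]&=(q_{11}+q_{22})/n, & \mathrm E[J(\hat\pi;M)-J^*]&=q_{11}/n .
\end{aligned}
$$
The mixed term vanishes for $J^{\rm D}$ because the two deviations are independent and centered.

For every $M$, the function $\Psi(\cdot,M)$ is maximized at $M$. Hence $\partial_1\Psi(M,M)=0$ on the relative interior of $\mathcal M$, and by continuity on all of $\mathcal M$. Differentiating this identity along $\xi$ gives $q_{11}+q_{12}=0$. The three expansions follow with $b=-q_{11}$. Regret is nonnegative, so $b\ge0$, and Theorem 3 gives $b\le B_2/2=32K^3$. The claim about $J^\beta$ follows by linearity. ∎

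**Proof of Theorem 2.**

*Coefficients.* Since $n\ge512k^4$, we have $16k^2\le n_0\le n/(16k^2)$. Every point of $[0,1/n_0]$ lies within $\max\{1/n,1/n_0^2\}$ of a node $1/m$ with $n_0\le m\le n$. For a polynomial $q$ of degree at most $2k$, Markov's inequality gives $\sup|q'|\le8k^2n_0\sup|q|$ on this interval. Moving to the nearest node therefore changes $q$ by at most $\frac12\sup|q|$, so
$$|q(0)|\le\sup|q|\le2\max_m|q(1/m)|.$$
By the Hahn–Banach theorem, there are $c_m$ with $\sum_m|c_m|\le2$ and $q(0)=\sum_mc_mq(1/m)$ for all such $q$. These are exactly the constraints of Algorithm 1.

*Bias.* Apply Lemma 3 to the pairs $(M_i,M_i)$ at each sample size $m\ge n_0$. The polynomial terms combine to $\Psi(M,M)=\mathrm EJ^*$. The remainders total at most
$$32B_{2k}n_0^{-k}\le32K^{2k+1}(2k)^{6k}(32k^2/n)^k,$$
which is Eqn. (2). For the stated $k$ and $n$, this is at most $32K4^{-k}\le\varepsilon$.

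*Variance.* Fix $Z$, and recall that $N=1+\|Z\|_\infty$. Resample one of the $m$ observations at $(s,a)$, obtaining a model $\tilde M=(\tilde r,\tilde P)$ with optimal value $\tilde J$. With $\pi=\pi_{\hat M_m}$,
$$J_m-\tilde J\le J(\pi;\hat M_m)-J(\pi;\tilde M)=Hd_m\big[\hat r_m-\tilde r+\gamma(\hat P_m-\tilde P)V^\pi_{\tilde M}\big]^\pi .$$
Since $\|V^\pi_{\tilde M}\|_\infty\le HN$, the right side is at most $3H^2Nd_m(s)\mathbf 1\{a=\pi(s)\}/m$.

The one-sided Efron–Stein inequality bounds the conditional variance by the sum, over all observations, of $\mathrm E[(J_m-\tilde J)_+^2\mid Z]$. Together with Cauchy–Schwarz, this gives
$$\mathrm E\operatorname{Var}(J_m\mid Z)\le\frac{9H^4}m\,\mathrm E\big[N^2\|d_m\|_2^2\big]\le CH^4L\omega .$$

The gradient of $J_m$ in $Z$ has Euclidean norm $\sigma H\|d_m\|_2$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}(\mathrm E[J_m\mid Z])\le\sigma^2H^2\omega$, and likewise $\operatorname{Var}(J^*)\le\sigma^2H^2\omega$. Eqn. (3) follows from the triangle inequality and $\sum_m|c_m|\le2$. ∎

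## Appendix C

**Proof of Theorem 4.** We reveal $Z$ to the learner, which can only help it.

(a) Draw the $x_s$ independently and uniformly from $\{-\delta,\delta\}$, where $\delta=1/(8\sqrt n)\le\sigma$. The Kullback–Leibler divergence between the two laws of the $n$ Bernoulli rewards at a state is at most $18n\delta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Given $Z$, every guess of the sign of $x_s$ is therefore wrong with probability at least $1/4$.

The event $\sigma|Z(s,1)-Z(s,2)|\le\delta/2$ has probability at least $c\delta/\sigma$. On this event, the sign of $x_s$ determines the optimal action, and the wrong action loses at least $H\delta/2$ in value at $s$. Averaging over states gives expected regret at least $cH\delta^2/\sigma\ge c'H/(\sigma n)$. Some member of the family does at least as badly as this average.

(b) We match moments, as in Cai and Low (2011). Let $j\in\{n+1,n+2\}$ be even, and put $\delta=\sigma j^{-3/2}$. Define two priors by giving mass $2^{1-j}\binom ji$ to the point $(i-j/2)\delta$, using even $i$ for one prior and odd $i$ for the other. Their moments agree through order $j-1\ge n$.

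Draw the $x_s$ independently from either prior. The probability of any outcome of $n$ Bernoulli trials is a polynomial of degree at most $n$ in $x_s$. The data therefore have the same law in both cases.

By the mean value theorem for finite differences, the prior means of $G$ differ by $2^{1-j}\delta^j|G^{(j)}(x)|$ for some $|x|\le\sigma/(2\sqrt j)$. The function $G''$ is the density of $\mathcal N(0,2\sigma^2)$. Fourier inversion and $\cos z\ge1-z^2/2$ give
$$|G^{(j)}(x)|=\frac1{2\pi}\Big|\int_{\mathbb R}z^{j-2}\cos(zx)\,e^{-\sigma^2z^2}dz\Big|\ge\frac{\Gamma(\frac{j-1}2)}{2\pi\sigma^{j-1}}\Big(1-\frac{(j-1)x^2}{4\sigma^2}\Big)\ge c\sigma^{1-j}.$$

By Eqn. (5), the two prior means of $J^*$ differ by at least $cH\sigma(2j^{3/2})^{-j}$. The two prior means of $\hat J$ are equal. Hence some member of the family has absolute bias at least half of this difference, which is at least $H\sigma(2n)^{-Cn}$. ∎
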